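# Optimal Differentially Private and Fair Learning with Flat Non-Convex Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a fair model requires demographic data, which often must remain confidential. Lowy, Gupta and Razaviyayn gave a differentially private (DP) algorithm for this task. With $n$ samples and $d$ parameters, it reduces the squared gradient norm of their non-convex fairness objective to $\tilde O(\sqrt d/(\epsilon n))$. We determine the optimal rate, up to logarithms, for models whose near-optimal parameters are *flat*, meaning that random weight noise has a limited effect on the logits. These include logistic regression and all Lipschitz models whose logits have bounded Hessian trace. When the sensitive attributes are the protected data, the rate is
$$\tilde\Theta\Big(\min\Big\{\frac{d}{\epsilon^2n^2},\ \frac1{\epsilon n}\Big\}\Big).$$
This is the squared error of privately estimating a single gradient, so *non-convexity costs only logarithmic factors*. The upper bound holds under *pure* DP, and the lower bound holds under approximate DP. The model we return is also nearly *globally* optimal, so the guarantee controls its loss and its unfairness. The method covers demographic parity and equalized odds, as well as calibration and false discovery rates. It extends to nonconvex-strongly concave min-max problems with no dependence on the dual dimension. Our results are information-theoretic: the algorithm is not computationally efficient.

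## 1 Introduction

A learner who wants to avoid discriminating against a group needs to know who belongs to it. The trained model can then reveal that information. Jagielski et al. (2019) proposed to resolve this conflict by requiring differential privacy (Dwork et al., 2006) for the sensitive attributes alone.

Lowy et al. (2023) brought this approach to general differentiable models. They penalize the training loss by the Exponential Rényi Mutual Information (ERMI) between predictions and attributes. The resulting objective is non-convex *even for logistic regression*, so they measure success by its gradient norm. Their work leaves a basic question open: *how small can this gradient be made privately?*

General results on private non-convex optimization do not answer it. The known rates, listed in Table 1, exceed the convex rate $d/(\epsilon n)^2$ by polynomial factors. The convex rate has been reached under conditions such as quasar-convexity or the Kurdyka-Łojasiewicz inequality (Lowy et al., 2024). These conditions exclude spurious local minima, and fairness objectives need not satisfy them.

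**Contributions:** We answer the question for flat models (Definition 2.3). Flatness concerns the response of the model's outputs to weight noise, and it allows spurious local minima. We prove the following.

1. *An optimal stationarity rate.* A pure DP algorithm attains the rate in the abstract (Theorem 3.3). No approximate DP algorithm does better by more than logarithmic factors, even for binary logistic regression (Theorem 4.1).
2. *A global guarantee.* No point, near or far, improves on the output by much more than the optimal gradient norm times its distance from the output. For this stronger guarantee, the dependence on flatness is also optimal (Theorem 4.2).
3. *More fairness notions.* The upper bound covers calibration and false discovery rates, which Lowy et al. (2023) list as outside their framework. For these notions it needs no lower bound on group sizes.

| Work | Objective | Squared gradient norm | Pure DP | Efficient |
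|---|---|---|---|---|
| Lowy et al. (2023) | smooth fair ERM, min-max | $\sqrt d/(\epsilon n)$ | no | yes |
| Arora et al. (2023) | smooth ERM | $(\sqrt d/(\epsilon n))^{4/3}$ | no | yes |
| Zhang et al. (2025) | smooth min-max | $(\sqrt d/(\epsilon n))^{4/3}$ | no | yes |
| Lowy et al. (2024) | smooth ERM | $d^{4/3}/(\epsilon n)^2$ | no | no |
| **Theorems 3.3 and 4.1** | flat fair ERM, min-max | $\min\{d,\epsilon n\}/(\epsilon n)^2$, tight | yes | no |

*Table 1: Rates up to logarithms and regularity constants. The earlier results apply to all smooth Lipschitz models and can protect entire records. Ours assumes flatness and protects the sensitive attributes.*

Gradient methods spend privacy on every step of a long trajectory. Our algorithm makes only polylogarithmically many private selections. It first fixes the model's outputs on the training set coarsely, and then refines them. Coarse selections have few alternatives, because the model is flat. Fine selections have low sensitivity, because the alternatives treat every individual almost identically. Appendix A discusses related work and the origins of these tools.

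## 2 Problem Setting and Preliminaries

A data set $Z$ consists of $n$ records $z_i=(x_i,s_i,y_i)$, with features $x_i$, a sensitive attribute $s_i\in[k]$ and a label $y_i$. The model has logits $h(x,\theta)\in\mathbb R^l$, continuous in $\theta\in\mathbb R^d$. It predicts $j$ with probability $\mathcal F_j(x,\theta)$, where $\mathcal F=\operatorname{softmax}(h)$. We study
$$\Phi_Z(\theta)=\widehat{\mathcal L}(\theta)+\lambda\,\mathcal D_Z(\theta).\tag{1}$$
Here $\lambda>0$, the training loss $\widehat{\mathcal L}$ is continuous and does not involve the $s_i$, and $\mathcal D_Z$ is a fairness penalty.

Let $n_r$ be the size of group $r$, and put
$$N_{jr}=\sum_{i:s_i=r}\mathcal F_j(x_i,\theta),\qquad P_j=\sum_{i=1}^n\mathcal F_j(x_i,\theta).$$
For labels in $\{0,1\}$, also put $M_{jr}=\sum_{i:s_i=r}y_i\mathcal F_j(x_i,\theta)$. Fractions belonging to empty groups are read as zero.

**Definition 2.1 (Fairness Penalties).**

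- For *demographic parity*, $\mathcal D_Z$ is the ERMI of Lowy et al. (2022):
$$\mathcal D_Z=\sum_{j,r}\frac{N_{jr}^2}{P_j\,n_r}-1 .$$
- For *equalized odds*, $\mathcal D_Z$ is the average of the ERMIs of the label classes, weighted by class size.
- For *calibration* and *false discovery rate* (FDR) parity, the labels are binary and
$$\mathcal D_Z=\frac1n\sum_{j\in\mathcal J}\sum_r N_{jr}\Big(\frac{M_{jr}}{N_{jr}}-v_j\Big)^2 .$$
For calibration, $\mathcal J=[l]$ and $v_j$ is the score attached to prediction $j$. For FDR parity, $\mathcal J$ contains only the positive prediction, and $v_j=\sum_rM_{jr}/P_j$ is the pooled precision.

For demographic parity we follow Lowy et al. (2023) and admit only data sets in which each group makes up at least a $\rho$-fraction. For equalized odds we require this within each label class. For calibration and FDR parity, every data set is admissible. Two admissible data sets are *adjacent* if they differ only in one $s_i$.

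**Definition 2.2 (DP for Sensitive Attributes).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal A(Z)\in O)\le e^\epsilon\,\mathbb P(\mathcal A(Z')\in O)+\delta$ for all adjacent $Z,Z'$ and all events $O$. It is $\epsilon$-DP, or *pure* DP, if $\delta=0$.

We call a quantity *public* if it is determined by the $(x_i,y_i)$ and by earlier private outputs. An example is the pseudometric
$$\Delta(\theta,\theta')=\min\Big\{1,\ \max_{i\in[n]}\|h(x_i,\theta)-h(x_i,\theta')\|_\infty\Big\}.$$

**Definition 2.3 (Flatness).** Let $\Gamma>0$. A parameter $\theta$ is *$\Gamma$-flat* if, for $g\sim\mathcal N(0,I_d)$ and every $\sigma>0$,
$$\mathbb P\big(\Delta(\theta,\theta+\sigma g)\le\Gamma\sigma\big)\ge 3/4 .$$
The set of $\Gamma$-flat parameters is denoted by $\Theta_\Gamma$. It is public.

**Proposition 2.4.** *Every parameter is $\Gamma$-flat in each of the following cases.*

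(a) *$h(x,\theta)=\phi(\theta x)$, where $\theta$ is a matrix with $w$ rows, $\|x_i\|\le1$, and $\phi$ is $L$-Lipschitz from $\ell_\infty$ to $\ell_\infty$. Here $\Gamma=L\sqrt{2\ln(8nw)}$.*

(b) *Each $h_j(x_i,\cdot)$ is $L$-Lipschitz and $C^2$, with $|\operatorname{Tr}\nabla^2h_j|\le\Lambda$. Here $\Gamma=L\sqrt{2\ln(8nl)}+\sqrt\Lambda$.*

(c) *Each $h_j(x_i,\cdot)$ is $L$-Lipschitz. Here $\Gamma=2L\sqrt d$.*

Case (a) contains multi-class logistic regression. It also contains two-layer ReLU networks of any width whose fixed output weights have bounded $\ell_1$ norm. Case (c) shows that flatness always holds for Lipschitz models, although possibly with a large constant. The proof is in Appendix C.

## 3 Private Fair ERM via Chaining

The algorithm uses one property of the objective. An individual's attribute has little influence on a *comparison* between two models with similar outputs.

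We call a family of continuous objectives $\Phi_Z=\mathcal L+\mathcal R_Z$ *$\kappa$-regular* if $\mathcal L$ is public and the following hold for all $\theta,\theta'$ and all adjacent $Z,Z'$:
$$|\mathcal R_Z(\theta)-\mathcal R_Z(\theta')|\le\kappa\,\Delta(\theta,\theta'),\tag{2}$$
$$\big|(\Phi_Z-\Phi_{Z'})(\theta)-(\Phi_Z-\Phi_{Z'})(\theta')\big|\le\frac\kappa n\,\Delta(\theta,\theta').\tag{3}$$

**Lemma 3.1.** *The objective (1) is $\kappa$-regular, with $\kappa=36\lambda/\rho$ for demographic parity and equalized odds, and $\kappa=20\lambda$ for calibration and FDR parity.*

Appendix B proves this lemma and an analogue for min-max problems.

### 3.1 The Chained Exponential Mechanism for Private Fair ERM

Assume $\epsilon n\ge2$. The inputs are a flatness level $\Gamma$, a radius $D>0$, a number of stages $T\geq 1$ and a failure probability $\zeta\in(0,1)$. Define
$$\bar d=\min\{d,\epsilon n\},\qquad J=\Big\lceil\log_2\frac{\epsilon n}{\sqrt{\bar d}}\Big\rceil,\qquad \alpha=\frac{144\,\kappa\Gamma TJ}{\epsilon n}\Big(\sqrt{\bar dJ}+\ln\frac{TJ}{\zeta}\Big).\tag{4}$$
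Write $B(c,R)$ for a closed Euclidean ball. Algorithm 1 minimizes over the flat points of such a ball.

> **Algorithm 1: Chain$(c,R,\psi)$**, for a public continuous function $\psi$
>
> 1. Set $C_0=K=B(c,R)\cap\Theta_\Gamma$ and $r_j=4\Gamma R\,2^{-j}$. If $K$ is empty, return $c$.
> 2. For $j=1,\dots,J$:
>    - Take the public partition of $K$ into sets of $\Delta$-diameter at most $r_j$ given by Lemma C.2. The candidates are the nonempty intersections of its parts with $C_{j-1}$.
>    - Choose $C_j$ among the candidates $C$ with probability proportional to
> $$\exp\Big(-\frac{\epsilon n}{TJ\,\kappa\,r_{j-1}}\ \inf_{C}\,(\Phi_Z+\psi)\Big).$$
> 3. Using a public rule, return a point of $C_J$ that minimizes $\mathcal L+\psi$ over $C_J$ to within $\kappa r_J$.

Algorithm 2 applies it on shrinking balls.

> **Algorithm 2: Private Fair ERM**
>
> 1. Set $\theta_0=0$, $\psi_0=0$ and $R_t=2^{-t}D$.
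> 2. For $t=0,\dots,T-1$, set $\theta_{t+1}=\text{Chain}(\theta_t,R_t,\psi_t)$ and $\psi_{t+1}(\theta)=\psi_t(\theta)+\alpha\|\theta-\theta_{t+1}\|$.
> 3. Return $\hat\theta=\theta_T$.

Privacy holds whether or not the minimizers are flat.

**Theorem 3.2.** *For every $\kappa$-regular objective and all inputs $\Gamma,D,T,\zeta$, Algorithm 2 is $\epsilon$-DP.*

The proof is in Appendix D. The main result is the following utility guarantee.

**Theorem 3.3.** *Let the objective be $\kappa$-regular, and let $\Phi=\Phi_Z$ attain its minimum $\Phi^*$ at a point of $B(0,D)$. Suppose that every $\theta\in B(0,2D)$ with $\Phi(\theta)\le\Phi^*+\alpha D$ is $\Gamma$-flat. Then, with probability at least $1-\zeta$,*
$$\Phi(\hat\theta)\le\Phi^*+\alpha D,\tag{5}$$
$$\Phi(\hat\theta)\le\Phi(\theta)+(T-1)\,\alpha\,\|\theta-\hat\theta\|+2^{-T}\alpha D\qquad\text{for all }\theta\in\mathbb R^d.\tag{6}$$
*Suppose also that $\nabla\Phi$ is $\beta$-Lipschitz on $B(0,2D)$. Put $\gamma=\kappa\Gamma\sqrt{\bar d}/(\epsilon n)$, $T=\lceil\log_2(2+\beta D/\gamma)\rceil$ and $\zeta=4^{-T}$. Then*
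$$\mathbb E\|\nabla\Phi(\hat\theta)\|^2=\tilde O\Big(\kappa^2\Gamma^2\min\Big\{\frac d{\epsilon^2n^2},\frac1{\epsilon n}\Big\}\Big),\tag{7}$$
*where $\tilde O$ hides a fixed polynomial in the logarithmic quantities $T$ and $J$.*

The proof is in Appendix E. For the model used in the benchmark experiments of Lowy et al. (2023), flatness is automatic.

**Corollary 3.4.** *Consider multi-class logistic regression with $\|x_i\|\le1$, the cross-entropy loss, and the ERMI penalty for demographic parity or equalized odds. If (1) has a minimizer of norm at most $D$, then an $\epsilon$-DP algorithm achieves*
$$\mathbb E\|\nabla\Phi(\hat\theta)\|^2=\tilde O\Big(\frac{\lambda^2}{\rho^2}\min\Big\{\frac d{\epsilon^2n^2},\frac1{\epsilon n}\Big\}\Big).$$

For $d\le\epsilon n$, this is the square of the rate of Lowy et al. (2023). For larger $d$, the rate stops growing with the model size. The radius $D$ and the smoothness $\beta$ enter (7) only through logarithms, and (5) and (6) need no differentiability.

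A small gradient does not by itself imply fairness, but (5) does. If $\theta_f$ is any parameter with zero penalty, then
$$\widehat{\mathcal L}(\hat\theta)\le\widehat{\mathcal L}(\theta_f)+\alpha D,\qquad \mathcal D_Z(\hat\theta)\le\frac{\widehat{\mathcal L}(\theta_f)-\inf\widehat{\mathcal L}}{\lambda}+\frac{\alpha D}{\lambda}.$$
For fixed $T$ and $\zeta$, the last term does not depend on $\lambda$.

## 4 Lower Bounds

The rate of Corollary 3.4 cannot be improved, even with $\delta>0$ and unlimited computation. In this section, $c>0$ is an absolute constant, $0<\epsilon\le1$, $\delta\le c\epsilon$, and $n\ge64/\epsilon$ is even. We use the demographic parity penalty with $k=l=2$, $\lambda=1$ and $\rho=1/4$.

**Theorem 4.1.** *Consider binary logistic regression in dimension $d\ge2$, with the cross-entropy loss and unit-norm features. For every $(\epsilon,\delta)$-DP algorithm there is a data set on which (1) has a minimizer in $[-3,3]^d$ and*
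$$\mathbb E\|\nabla\Phi(\hat\theta)\|^2\ge c\min\Big\{\frac d{\epsilon^2n^2},\frac1{\epsilon n}\Big\}.$$

Rescaling the features multiplies both the gradient and $\Gamma$ by the same factor. Hence (7) is optimal in $d,n,\epsilon$ and $\Gamma$, up to logarithms.

One might hope to replace $\Gamma$ by the Lipschitz constant of the model. For guarantee (6), this is impossible.

**Theorem 4.2.** *Let $b$ divide $d$, and let $d\le\epsilon n/64$. There is a model with $4$-Lipschitz logits, all of whose parameters are $\Gamma$-flat for $\Gamma=4\big(\sqrt b+\sqrt{2\ln(4d)}\big)$, with the following property. Take $\widehat{\mathcal L}=0$. For every $(\epsilon,\delta)$-DP algorithm there is a data set on which*
$$\mathbb E\Big[\Phi(\hat\theta)-\min_{B(\hat\theta,R)}\Phi\Big]\ge c\,\frac{\sqrt{bd}}{\epsilon n}\,R,\qquad R=5\sqrt{d/b}.$$

Thus the slope $\Gamma\sqrt d/(\epsilon n)$ in (6) is necessary, up to logarithms, across the whole range of flatness that Lipschitz models can have. Both theorems are proved in Appendix F.

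## 5 Concluding Remarks

For flat models, privately training a fair non-convex classifier is essentially no harder than privately estimating one gradient. The same algorithm gives a global guarantee and applies to parity, equalized odds, calibration and false discovery rates.

The result has three limits.

- The algorithm solves non-convex subproblems and may enumerate exponentially many cells. It gives a benchmark for stochastic methods and does not replace them.
- For arbitrary smooth models, $\Gamma$ can be of order $\sqrt d$, and then (7) does not improve on earlier rates. We do not determine the optimal gradient norm for that larger class.
- We do not show that the dependence on $\rho$ is optimal.

# Appendix

## A Additional Discussion of Related Work

**Private Fair Learning:** Jagielski et al. (2019) obtain global guarantees for classes of finite VC dimension. Mozannar et al. (2020) treat locally privatized attributes. Lowy et al. (2023) and Yaghini et al. (2025) give stochastic descent-ascent methods with stationarity guarantees.

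**Private Non-Convex Optimization:** Variance reduction gives the rate $(\sqrt d/(\epsilon n))^{4/3}$ in Table 1 (Arora et al., 2023; Tran and Cutkosky, 2022; Zhang et al., 2025). The closest work is Lowy et al. (2024), who run one exponential mechanism as a warm start for a gradient method. Hessian trace bounds were used in private optimization by Ma et al. (2022).

**Optimization with Public Features:** Ghazi et al. (2024) answer adaptive vector queries in this privacy model with error $\tilde O(1/\sqrt{\epsilon n})$, and apply this to convex ERM. When $\delta>0$, their mechanism can also supply gradients to a non-convex method. The main new part of (7) is therefore the $d/(\epsilon n)^2$ branch, together with pure privacy. Our lower bounds adapt the one-secret-per-coordinate construction of Ghazi et al. (2021).

**Techniques:** Each selection in Algorithm 1 is an exponential mechanism (McSherry and Talwar, 2007), analyzed through the range of its score changes (Dong et al., 2020). Chaining has been used algorithmically in private query release (Błasiok et al., 2019) and online learning (Gaillard and Gerchinovitz, 2015). Definition 2.3 follows the noise-stability conditions of PAC-Bayesian theory (Dziugaite and Roy, 2017; Neyshabur et al., 2018). Lemma C.2 adapts the Gaussian shift proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991). Algorithm 2 follows the variational principles of Ekeland (1974) and Borwein and Preiss (1987). For convex objectives, related recursive regularization appears in Allen-Zhu (2018) and Arora et al. (2023).

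## B Regularity of the Objectives

**Proof of Lemma 3.1.** Fix $\theta,\theta'$, and let $t$ be the largest difference between their logits on the training features. Then $\Delta(\theta,\theta')=\min\{1,t\}$. Each $\mathcal F_j(x_i,\cdot)$ changes by a factor in $[e^{-2t},e^{2t}]$. The same holds for any nonnegative linear combination of these probabilities.

Suppose that $A(\theta)\in[0,a]$ is a sum of terms, each a product or quotient of $p$ such combinations. Then $A$ changes by a factor in $[e^{-2pt},e^{2pt}]$, so
$$|A(\theta)-A(\theta')|\le a(1-e^{-2pt})\le2pa\,\Delta(\theta,\theta').\tag{8}$$

*Demographic parity.* Take $\mathcal R_Z=\lambda\sum_{j,r}N_{jr}^2/(P_jn_r)$. Since $N_{jr}\le P_j$ and $\sum_jN_{jr}=n_r$, we have $\mathcal R_Z\le\lambda k\le\lambda/\rho$. Inequality (8) with $p=3$ gives (2).

Now let $Z,Z'$ differ in $s_i$, and write $f_j=\mathcal F_j(x_i,\theta)$. Use bars for counts that omit record $i$. These counts, and $P_j$, are the same for $Z$ and $Z'$. Placing record $i$ in group $r$ increases $\sum_{j,r'}\bar N_{jr'}^2/(P_j\bar n_{r'})$ by $A_r-B_r$, where
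$$A_r=\sum_j\frac{f_j(2\bar N_{jr}+f_j)}{P_j(\bar n_r+1)}\le\frac2{\bar n_r+1},\qquad B_r=\sum_j\frac{\bar N_{jr}^2}{P_j\,\bar n_r(\bar n_r+1)}\le\frac1{\bar n_r+1}.$$
Therefore
$$\Phi_Z-\Phi_{Z'}=\lambda\,(A_{s_i}-B_{s_i}-A_{s_i'}+B_{s_i'}).$$
Admissibility gives $\bar n_r+1\ge\rho n$ for $r\in\{s_i,s_i'\}$. Applying (8) with $p=3$ to the four terms gives (3) with $\kappa=36\lambda/\rho$.

*Equalized odds.* Apply the preceding argument within each label class. Inequality (2) is preserved by averaging. A change in $s_i$ affects only one class. If that class has size $n'$, it contributes at most $\frac{n'}n\cdot\frac{36\lambda}{\rho n'}\Delta(\theta,\theta')$ to (3).

*Calibration and FDR parity.* Expand the square in Definition 2.1. The terms containing $v_j$ are public, because $\sum_rM_{jr}$ and $\sum_rN_{jr}$ are public. What remains is
$$\mathcal R_Z=\frac\lambda n\sum_{j\in\mathcal J}\sum_r\frac{M_{jr}^2}{N_{jr}}\in[0,\lambda].$$
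Inequality (8) with $p=3$ gives (2). When record $i$ joins group $r$,
$$\frac{(\bar M_{jr}+f_jy_i)^2}{\bar N_{jr}+f_j}-\frac{\bar M_{jr}^2}{\bar N_{jr}}=f_jy_i^2-\frac{f_j(\bar N_{jr}y_i-\bar M_{jr})^2}{\bar N_{jr}(\bar N_{jr}+f_j)}.$$
The first term on the right does not depend on $r$, so it cancels in $\Phi_Z-\Phi_{Z'}$.

The quantity $|\bar N_{jr}y_i-\bar M_{jr}|$ is the sum of $\mathcal F_j$ over the other members of group $r$ whose label differs from $y_i$. In particular, it is at most $\bar N_{jr}$. The subtracted fraction, summed over $j\in\mathcal J$, therefore satisfies (8) with $p=5$ and $a=1$. It occurs once for $s_i$ and once for $s_i'$, which gives (3) with $\kappa=20\lambda$. ∎

The next lemma makes Theorems 3.2 and 3.3 available for min-max problems. The dimension of $W$ plays no role.

**Lemma B.1.** *Let $\mathcal W$ be compact and convex, let $\mathcal L$ be public and continuous, and let*
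$$\Phi_Z(\theta)=\mathcal L(\theta)+\max_{W\in\mathcal W}\frac1n\sum_if(\theta,W;z_i).$$
*Suppose that, for every $i$ and every value of $s_i$:*

- *$f$ is differentiable, $H$-Lipschitz and $\mu$-strongly concave in $W$;*
- *$f$ and $\nabla_Wf$ are $H$-Lipschitz in $\theta$ with respect to $\Delta$.*

*Then the objective is $\kappa$-regular with $\kappa=2H+2H^2/\mu$.*

*Proof.* A maximum of $H$-Lipschitz functions is $H$-Lipschitz, which gives (2).

Let $F_0,F_1$ be the averages of $f$ over $Z,Z'$. Let $W_\tau(\theta)$ be the unique maximizer of $(1-\tau)F_0+\tau F_1$. By Danskin's theorem,
$$(\Phi_{Z'}-\Phi_Z)(\theta)=\frac1n\int_0^1\big[f(\theta,W_\tau(\theta);z_i')-f(\theta,W_\tau(\theta);z_i)\big]\,d\tau.$$
Adding the first-order optimality conditions at $\theta$ and $\theta'$, and using strong concavity, gives $\|W_\tau(\theta)-W_\tau(\theta')\|\le H\Delta(\theta,\theta')/\mu$. The integrand is therefore $2(H+H^2/\mu)$-Lipschitz with respect to $\Delta$. This proves (3). ∎

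## C Geometry of Flat Parameters

**Proof of Proposition 2.4.** We use Gaussian concentration: an $L$-Lipschitz function of $g$ deviates from its mean by more than $Lu$ with probability at most $2e^{-u^2/2}$.

(a) View $g$ as a matrix. The $nw$ entries of the vectors $gx_i$ are centered Gaussians of variance at most one. With probability at least $3/4$, all have magnitude at most $\sqrt{2\ln(8nw)}$. Now apply the Lipschitz bound on $\phi$.

(b) Since $\Delta\le1$, we may assume $\sigma\le1/\Gamma$. By Itô's formula,
$$|\mathbb E\,h_j(x_i,\theta+\sigma g)-h_j(x_i,\theta)|\le\Lambda\sigma^2/2\le\sqrt\Lambda\,\sigma.$$
With probability at least $3/4$, all $nl$ perturbed logits lie within $L\sigma\sqrt{2\ln(8nl)}$ of their means.

(c) By Markov's inequality, $\|g\|^2\le4d$ with probability at least $3/4$. ∎

For the next two lemmas, write
$$\nu_{\theta,\sigma}=\mathcal N(\theta,\sigma^2I_d),\qquad A_{\theta,\sigma}=\{u:\Delta(u,\theta)\le\Gamma\sigma\}.$$
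Flatness of $\theta$ says that $\nu_{\theta,\sigma}(A_{\theta,\sigma})\ge3/4$ for all $\sigma>0$.

**Lemma C.1.** *If $\theta,\theta'\in\Theta_\Gamma$, then $\Delta(\theta,\theta')\le2\Gamma\|\theta-\theta'\|$.*

*Proof.* Assume $\theta\ne\theta'$ and take $\sigma=\|\theta-\theta'\|$. The total variation distance between $\nu_{\theta,\sigma}$ and $\nu_{\theta',\sigma}$ is at most $1/\sqrt{2\pi}<1/2$. Hence $\nu_{\theta,\sigma}(A_{\theta',\sigma})>1/4$, so $A_{\theta,\sigma}$ and $A_{\theta',\sigma}$ intersect. The triangle inequality finishes the proof. ∎

**Lemma C.2.** *The set $K=B(c,R)\cap\Theta_\Gamma$ has $\Delta$-diameter at most $r_0=4\Gamma R$. For each $j\ge1$, it has a public partition into $Q_j$ sets of $\Delta$-diameter at most $r_j=4\Gamma R\,2^{-j}$, where*
$$\ln Q_j\le2\min\{4^j,\ dj\}.$$

*Proof.* The first claim follows from Lemma C.1. For the second, let $\sigma=2^{-j}R$. Suppose that $u_1,\dots,u_Q\in K$ have pairwise $\Delta$-distances greater than $2\Gamma\sigma$. Then the sets $A_{u_a,\sigma}$ are disjoint. By Cauchy-Schwarz,
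$$\frac9{16}\le\nu_{u_a,\sigma}(A_{u_a,\sigma})^2\le\nu_{c,\sigma}(A_{u_a,\sigma})\int\Big(\frac{d\nu_{u_a,\sigma}}{d\nu_{c,\sigma}}\Big)^2d\nu_{c,\sigma}=\nu_{c,\sigma}(A_{u_a,\sigma})\,e^{\|u_a-c\|^2/\sigma^2}.$$
The last exponent is at most $4^j$. Summing over $a$ gives $\ln Q\le4^j+\ln(16/9)\le2\cdot4^j$.

By Lemma C.1, the points also have pairwise Euclidean distances greater than $\sigma$. Comparing volumes gives $Q\le(1+2^{j+1})^d\le e^{2dj}$.

Take a maximal family of such points. Every point of $K$ is within $\Delta$-distance $2\Gamma\sigma$ of some member. Assigning it to the first such member gives the partition. The construction uses only $K$ and $\Delta$, so it is public. ∎

## D The Chained Exponential Mechanism: Privacy

**Proof of Theorem 3.2.** Consider one selection in Algorithm 1, and condition on all earlier selections. Then $\psi$, $C_{j-1}$ and the candidates are fixed.

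By Lemma C.2, $C_{j-1}$ has $\Delta$-diameter at most $r_{j-1}$. So by (3), the values of $\Phi_{Z'}-\Phi_Z$ on $C_{j-1}$ lie in a closed interval of length $\kappa r_{j-1}/n$. For every candidate $C\subseteq C_{j-1}$, the difference
$$\inf_C(\Phi_{Z'}+\psi)-\inf_C(\Phi_Z+\psi)$$
lies in that same interval.

Passing from $Z$ to $Z'$ therefore changes all log-weights by amounts in a common interval of length $\epsilon/(TJ)$. The change in the log-normalizer also lies in this interval. Hence each selection probability changes by a factor of at most $e^{\epsilon/(TJ)}$.

There are at most $TJ$ selections, and every other step uses only public quantities. Multiplying the bounds proves $\epsilon$-DP. ∎

## E The Chained Exponential Mechanism: Utility

### E.1 Global Minimization over a Ball

We first show that the error of Algorithm 1 is proportional to the radius of its ball.

**Lemma E.1.** *If $K=B(c,R)\cap\Theta_\Gamma$ is nonempty, then with probability at least $1-\zeta/T$, the output $\theta^+$ of $\mathrm{Chain}(c,R,\psi)$ satisfies*
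$$(\Phi+\psi)(\theta^+)\le\inf_K(\Phi+\psi)+\alpha R/2.$$

*Proof.* Write $V(C)=\inf_C(\Phi+\psi)$, which is finite for nonempty $C\subseteq K$. Put $\eta_j=\epsilon n/(TJ\kappa r_{j-1})$.

The candidates at level $j$ partition $C_{j-1}$, so the best one has value $V(C_{j-1})$. A candidate whose value is larger by $u$ is chosen with probability at most $e^{-\eta_ju}$. There are at most $Q_j$ candidates. So, except with probability $\zeta/(TJ)$,
$$V(C_j)\le V(C_{j-1})+\frac1{\eta_j}\Big(\ln Q_j+\ln\frac{TJ}\zeta\Big).$$
Sum over $j$ and use $r_{j-1}=8\Gamma R\,2^{-j}$. With probability at least $1-\zeta/T$,
$$V(C_J)-V(K)\le\frac{8\kappa\Gamma RTJ}{\epsilon n}\Big(\sum_{j=1}^J2^{-j}\ln Q_j+\ln\frac{TJ}\zeta\Big).\tag{9}$$

By Lemma C.2, the sum in (9) is at most $2\sum_{j=1}^J\min\{2^j,dJ\,2^{-j}\}$. There are two cases.

- If $d\le\epsilon n$, split this sum where $2^j=\sqrt{dJ}$. Each geometric series is at most $2\sqrt{dJ}$, so the total is at most $8\sqrt{\bar dJ}$.
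- If $d>\epsilon n$, then $2^J\le2\sqrt{\bar d}$, so the total is at most $4\cdot2^J\le8\sqrt{\bar d}$.

By (2), $\mathcal R_Z$ varies by at most $\kappa r_J$ on $C_J$. Step 3 of the algorithm therefore gives
$$(\Phi+\psi)(\theta^+)-V(C_J)\le2\kappa r_J\le\frac{8\kappa\Gamma R\sqrt{\bar d}}{\epsilon n}.$$
Adding this to (9), the total error is at most
$$\frac{72\,\kappa\Gamma RTJ}{\epsilon n}\Big(\sqrt{\bar dJ}+\ln\frac{TJ}\zeta\Big)=\frac{\alpha R}2.\qquad\blacksquare$$

### E.2 Proof of Theorem 3.3

We always have $\|\theta_{t+1}-\theta_t\|\le R_t$. Hence $\|\theta_t\|\le2D-2R_t$, and $B(\theta_t,R_t)\subseteq B(0,2D)$ for $0\le t\le T$.

With probability at least $1-\zeta$, the conclusion of Lemma E.1 holds in every call whose set $K$ is nonempty. Work on this event, and write $\Phi_t=\Phi+\psi_t$. We prove by induction that
$$\Phi_t\text{ has a global minimizer in }B(\theta_t,R_t)\cap\Theta_\Gamma,\qquad\min\Phi_t\le\Phi^*+\alpha(D-R_t).\tag{10}$$

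For $t=0$, this is the hypothesis of the theorem. Suppose that (10) holds at stage $t<T$. Lemma E.1 gives
$$\Phi_{t+1}(\theta_{t+1})=\Phi_t(\theta_{t+1})\le\min\Phi_t+\alpha R_{t+1}\le\Phi^*+\alpha(D-R_{t+1}).\tag{11}$$
If $\|\theta-\theta_{t+1}\|>R_{t+1}$, then
$$\Phi_{t+1}(\theta)>\min\Phi_t+\alpha R_{t+1}\ge\Phi_{t+1}(\theta_{t+1}).$$
By continuity, $\Phi_{t+1}$ therefore attains its global minimum in $B(\theta_{t+1},R_{t+1})$. By (11) and $\psi_{t+1}\ge0$, the minimizer has $\Phi$-value at most $\Phi^*+\alpha D$. It lies in $B(0,2D)$, so it is $\Gamma$-flat. This completes the induction.

**Global guarantees.** Inequality (11) at $t=T-1$ gives (5). It also gives, for every $\theta$,
$$\Phi(\hat\theta)\le\Phi(\theta)+\psi_{T-1}(\theta)-\psi_{T-1}(\hat\theta)+\alpha R_T.$$
Since $\psi_{T-1}$ is $(T-1)\alpha$-Lipschitz, (6) follows.

**Stationarity.** Suppose $\nabla\Phi(\hat\theta)\ne0$, and apply (6) at
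$$\theta=\hat\theta-R_T\,\frac{\nabla\Phi(\hat\theta)}{\|\nabla\Phi(\hat\theta)\|}\in B(0,2D).$$
Smoothness yields
$$R_T\|\nabla\Phi(\hat\theta)\|-\frac\beta2R_T^2\le\Phi(\hat\theta)-\Phi(\theta)\le T\alpha R_T.$$
Our choice of $T$ ensures $\beta R_T\le\gamma$, so $\|\nabla\Phi(\hat\theta)\|\le T\alpha+\gamma$.

On the failure event, comparison with the minimizer in $B(0,D)$ gives $\|\nabla\Phi(\hat\theta)\|\le3\beta D$. Thus
$$\mathbb E\|\nabla\Phi(\hat\theta)\|^2\le(T\alpha+\gamma)^2+9\beta^2D^24^{-T}\le(T\alpha+\gamma)^2+9\gamma^2.$$
By (4), $\alpha\le144\,TJ\big(\sqrt J+\ln(TJ)+2T\big)\gamma$. This proves (7). ∎

**Proof of Corollary 3.4.** Proposition 2.4(a) gives $\Gamma=\sqrt{2\ln(8nl)}$, and Lemma 3.1 gives $\kappa=36\lambda/\rho$. It remains to bound $\beta$.

Along any unit-speed line, the first two derivatives of $\ln\mathcal F_j(x_i,\cdot)$ have magnitude at most $2$ and $1$. For the logarithm of a sum of these probabilities, the bounds are $2$ and $5$. For the logarithm of $N_{jr}^2/(P_jn_r)$, they are $6$ and $15$. The second derivative of this term therefore has magnitude at most $51$ times the term itself. The terms sum to at most $1/\rho$, and the cross-entropy loss is $1$-smooth. So $\beta\le1+51\lambda/\rho$, and Theorem 3.3 applies. ∎

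## F Proofs of the Lower Bounds

Both proofs use one family of data sets. Write the two groups as $\pm1$, and let $q=4\lceil1/\epsilon\rceil\le8/\epsilon$. Take an integer $m\ge1$ with $w:=qm/n\le1/8$, and orthonormal vectors $e_0,\dots,e_m$. For $\xi\in\{\pm1\}^m$, the data set $Z_\xi$ has the following records.

- There are $n-qm$ fixed records. Half equal $(e_0,+1,1)$ and half equal $(-e_0,-1,0)$.
- For each $t\in[m]$, there is a block of $q$ records. It has $q/4$ copies each of $(e_t,\xi_t,y)$ and $(-e_t,-\xi_t,y)$, for $y=0,1$.

Only the attributes depend on $\xi$.

We use logits $(a(x,\theta),0)$, with the first coordinate corresponding to prediction $1$ and with $a(-x,\theta)=-a(x,\theta)$. Put $u_t=\tanh(a(e_t,\theta)/2)$. Both the predictions and the attributes have uniform marginals, and their joint probabilities are $(1\pm G)/4$, where
$$G=(1-w)u_0+\frac qn\sum_{t=1}^m\xi_tu_t.$$
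It follows that $\mathcal D_{Z_\xi}=G^2$.

**Lemma F.1.** *Let $\delta\le e^{-8}\epsilon/16$. Draw $\xi$ uniformly and run an $(\epsilon,\delta)$-DP algorithm on $Z_\xi$. Let $X$ count the indices $t\in[m]$ with $\xi_tu_t\ge0$ at the output. Then $\mathbb EX\ge e^{-8}m/4$.*

*Proof.* Fix $t$ and all other signs. Let $\mathbb P_\pm$ be the output laws for $\xi_t=\pm1$. The two data sets are joined by $q$ single-attribute changes. Along the way each group has fraction at least $1/2-q/n\ge1/4$, so all intermediate data sets are admissible.

Applying Definition 2.2 $q$ times gives $\mathbb P_-(O)\le e^8\,\mathbb P_+(O)+1/2$ for every event $O$. Therefore
$$\mathbb P_+(u_t\ge0)+\mathbb P_-(u_t\le0)\ge e^{-8}\Big(\mathbb P_-(u_t\ge0)+\mathbb P_-(u_t\le0)-\frac12\Big)\ge\frac{e^{-8}}2.$$
Average over $\xi$ and sum over $t$. ∎

**Proof of Theorem 4.1.** Take $m=\min\{d-1,\lfloor n/(8q)\rfloor\}$ and $a(x,\theta)=\langle\theta,x\rangle$, with the $e_t$ coordinate vectors. Differentiating (1) gives
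$$\partial_0\Phi=\frac{1-w}2(1-u_0)\big(2G(1+u_0)-1\big),\qquad \partial_t\Phi=\frac qn\Big(\frac{u_t}2+G\xi_t(1-u_t^2)\Big)\quad(t\in[m]).$$

For $0\le t\le m$, the derivative $\partial_t\Phi$ has the sign of $u_t$ whenever $|u_t|\ge0.8$. For $t\ge1$ this follows from $|G|\le1$, and for $t=0$ from $|G-(1-w)u_0|\le w\le1/8$. The other coordinates do not affect $\Phi$. Since $\tanh(3/2)>0.8$, there is a minimizer in $[-3,3]^d$.

We claim that at every $\theta$,
$$\|\nabla\Phi(\theta)\|^2\ge\frac{q^2}{64n^2}\,\#\{t\in[m]:\xi_tu_t\ge0\}.\tag{12}$$

- If $G\le1/8$, then $(1-w)(1-u_0)\ge5/8$ and $2G(1+u_0)\le1/2$. So $|\partial_0\Phi|\ge5/32$. This proves (12), whose right side is at most $64^{-2}$.
- If $G>1/8$, then each index counted in (12) satisfies
$$|\partial_t\Phi|\ge\frac qn\Big(\frac{|u_t|}2+\frac{1-u_t^2}8\Big)\ge\frac q{8n}.$$

By (12) and Lemma F.1, some $\xi$ has $\mathbb E\|\nabla\Phi(\hat\theta)\|^2\ge e^{-8}q^2m/(256n^2)$. Since $m\ge\min\{d/2,\,n/(16q)\}$ and $q\ge4/\epsilon$, the theorem follows. ∎

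**Proof of Theorem 4.2.** By a volume comparison, the unit ball of $\mathbb R^b$ contains $2^b$ points at pairwise distance at least $1/2$. Label them by the vectors in $\{\pm1\}^b$. Place a translated copy of this configuration around each point of a maximal $4$-separated subset of $\mathbb R^b$. All labelled points are then at least $1/2$ apart, and every point of $\mathbb R^b$ is within distance $5$ of every label.

Each coordinate of the label is a $4$-Lipschitz function on the labelled points. By McShane's extension and truncation, it extends to a $4$-Lipschitz function from $\mathbb R^b$ to $[-1,1]$. Split $\theta\in\mathbb R^d$ into $d/b$ pieces of length $b$, and apply these $b$ functions to each piece. This gives functions $\phi_1,\dots,\phi_d$.

Take $m=d$, $a(\pm e_0,\theta)=\pm1$ and $a(\pm e_t,\theta)=\pm\phi_t(\theta)$. With probability at least $3/4$, every piece of a standard Gaussian vector has norm at most $\sqrt b+\sqrt{2\ln(4d)}$. This proves the flatness claim.

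At every parameter, $G\ge(1-2w)\tanh(1/2)\ge1/3$. For any output $\hat\theta$, there is a point $\theta$ within distance $R=5\sqrt{d/b}$ such that $\phi_t(\theta)=-\xi_t$ for all $t$. This point minimizes every term $\xi_tu_t$. With $X$ as in Lemma F.1,
$$\Phi(\hat\theta)-\Phi(\theta)=\big(G(\hat\theta)+G(\theta)\big)\big(G(\hat\theta)-G(\theta)\big)\ge\frac23\cdot\frac qn\tanh(1/2)\,X.$$
By Lemma F.1, for some $\xi$ the expectation is at least an absolute constant times
$$\frac d{\epsilon n}=\frac{\sqrt{bd}}{\epsilon n}\cdot\frac R5.\qquad\blacksquare$$
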